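\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mapping regularized onto unregularized Expected Shortfall:\\ a proof for correlated, fat-tailed and serially dependent returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimization of historical Expected Shortfall (ES) over $N$ assets is unstable unless the number of observations $T$ is much larger than $N$. An $\ell_1$ penalty or a ban on short selling is a common remedy. For independent Gaussian returns, Papp, Kondor and Caccioli found by the replica method that the regularized problem maps onto an unregularized one with fewer assets. We prove this mapping at finite size and show that it is not a property of the Gaussian model. It holds for every piecewise linear convex regularizer whenever the law of the whitened sample is invariant under rotations of the asset space. This allows arbitrary correlations, fat tails, serial dependence and volatility feedback. Inside the region of positive in-sample risk, the standardized losses of the optimal portfolio agree, to order $\sqrt{\log N/N}$, with those of an unregularized portfolio holding the same number of assets. Under $\ell_1$, the factor that renormalizes the estimation error has the same form for all these return processes, and we find it for general correlations. For Gaussian returns we also obtain the out-of-sample ES from a single sample.
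\end{abstract}

\section{Introduction}

Expected Shortfall at confidence level $\alpha$ is the mean of the worst fraction $1-\alpha$ of the losses. It is coherent \cite{ADEH}, and its historical estimate can be minimized by linear programming \cite{RU}. The minimizer is reliable only when the ratio $r=N/T$ is very small. Replica calculations show that the estimation error grows quickly with $r$ and diverges on a line $r_c(\alpha)$ \cite{CKM,CKP}. Regularizers, which can be read as liquidity costs, shift or remove this divergence \cite{CKMS}.

Papp, Kondor and Caccioli \cite{PKC} treated an asymmetric $\ell_1$ regularizer, which sets a fraction $n_0$ of the weights to zero. Their main finding is that a change of variables turns the regularized saddle point equations into the unregularized ones at the ratio $r_{\rm eff}=(1-n_0)r$. The statement has two parts. First, in-sample losses measured in units of the portfolio's true volatility behave alike in the two problems. Second, the parameter $q_0$ that governs the estimation error is multiplied by an explicit factor. The derivation is not rigorous. It assumes infinite size and Gaussian returns that are independent across assets and in time, and it works by inspection of equations specific to that model.

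We know of no published proof of the mapping, but several rigorous results lie near it. The feasibility of related portfolio problems has been settled by random geometry \cite{PKE}. For regression with Gaussian data, Gordon's comparison \cite{Gor} confirms many replica formulae \cite{TAH}, including those for the Lasso with correlated variables \cite{CMW}, and it has been applied to quantile regression \cite{GCC}. Corrections based on degrees of freedom give out-of-sample errors for smooth losses \cite{Bel}, and there are related estimates for iterative algorithms with non-smooth losses \cite{TB}. For rotationally invariant data, message passing gives asymptotic results for separable penalties \cite{RSF,GAK,LS}. That literature is the source of the idea that the data and the penalty communicate through only two scalars. These results do not cover a linear program with general correlations and general dependence between observations.

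The purpose of this paper is to prove the mapping and to identify its cause. It rests on two symmetries: ES is positively homogeneous, and the whitened returns have no preferred direction. Theorem~\ref{th:map} establishes the first part of the mapping for every return process with this invariance, every covariance structure and every polyhedral regularizer. Neither of the two problems has to be solved. Theorem~\ref{th:q} establishes the second part for the same processes. It includes non-diagonal covariance matrices, which were set aside in \cite{PKC}. Theorem~\ref{th:gauss} gives the remaining order parameters in the Gaussian case.

\section{Method and preliminaries}

The losses of the $N$ assets at time $t=1,\dots,T$ are $X_t=\mu+\Sigma^{1/2}Y_t$, with $\Sigma$ positive definite. Let $X$ and $Y$ be the $T\times N$ matrices with these rows. Our only assumption on the returns is that
\begin{equation}\label{S}
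Y \text{ has a density, and } YO \text{ has the same law as } Y \text{ for every orthogonal } O .
\end{equation}
Independent elliptical returns, such as multivariate Student returns, satisfy \eqref{S}. So does $Y=AG$, with $G$ standard Gaussian and $A$ an independent invertible $T\times T$ matrix, which covers stochastic volatility and autocorrelation. So does the multivariate GARCH process $Y_t=H_t^{1/2}G_t$, with $H_1=I$ and $H_{t+1}=a_0I+a_1Y_tY_t^\top+a_2H_t$, $a_i>0$.

For a vector of losses $\ell\in\R^T$, the historical ES is
\[
\ES(\ell)=\max_{u\in\mathcal U}\ip u\ell,\qquad
\mathcal U=\Big\{u:\ 0\le u_t\le \tfrac1{(1-\alpha)T},\ \sum_tu_t=1\Big\},
\]
and $\VaR(\ell)$ is the lower empirical $\alpha$-quantile. We study the problem
\begin{equation}\label{P}
\text{minimize }\ \ES(Xw)+R(w)\quad\text{subject to }\sum_iw_i=1 .
\end{equation}
Here $R$ is a fixed polyhedral convex function. It may take the value $+\infty$, so linear constraints are included. Under the budget constraint, the asymmetric $\ell_1$ regularizer equals, up to a constant,
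\begin{equation}\label{l1}
R(w)=\eta\sum_i(w_i)_-,\qquad 0<\eta\le\infty .
\end{equation}
The value $\eta=\infty$ is the ban on short selling.

Write $\hat v=v/|v|$ for any nonzero vector. Put $v=\Sigma^{1/2}w$ and $b=\Sigma^{-1/2}\mathbf 1$. Let $h(v)=\ip\mu w+R(w)$ if $\ip bv=1$, and $h(v)=+\infty$ otherwise. The solutions of \eqref{P} and of its dual are the saddle points of $\ip u{Yv}+h(v)$, $u\in\mathcal U$. The non-vertical faces of the epigraph of $h$ divide its domain into relatively open \emph{cells}, on each of which $h$ is affine. Faces of polytopes are also taken relatively open. For a cell or face $F$, we write $\vec F$ for the linear space parallel to it and $\Pi_F$ for the orthogonal projection on $\vec F$.

Three quantities describe the optimum.
\begin{itemize}
\item The dimension $k$ of its cell. Under \eqref{l1}, $k+1=(1-n_0)N$ is the number of assets held.
\item The standardized in-sample losses $\ell=Y\hat v=(Xw-\ip\mu w\mathbf 1)/\sqrt{w^\top\Sigma w}$.
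\item The ratio $q_0=|v|^2|b|^2$ of $w^\top\Sigma w$ to its minimum under the budget constraint. This is $\tilde q_0$ in \cite{PKC}. For $\mu=0$ and integrable returns, $\sqrt{q_0}-1$ is the relative out-of-sample error of ES.
\end{itemize}
We write $\ES_{\rm in}=\ES(Xw)$. The natural unit for $\ell$ is
\[
L=\max_{|n|=1}\frac1T\sum_t|\ip{Y_t}n| .
\]
For Gaussian returns $L\le\|Y\|/\sqrt T\approx1+\sqrt r$. If the rows are multiplied by volatilities $d_t$, this bound is multiplied by $(T^{-1}\sum d_t^2)^{1/2}$.

The \emph{unregularized problem of order $j$} is \eqref{P} for the first $j+1$ assets, with the same $Y$ and with $\mu=0$, $R=0$. Its standardized losses are denoted by $\ell^{(j)}$. Its value of $q_0$, relative to the best portfolio of these assets, is $q_0^{(j)}$. Here $h$ is the indicator function of a $j$-dimensional affine space $F_j$ that misses the origin. Any two such spaces differ by a rotation and a dilation, so the law of $(\ell^{(j)},q_0^{(j)})$ does not depend on $\Sigma$.

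\begin{lemma}\label{lem:unique}
Almost surely there is at most one saddle point $(v,u)$, and the face of $\mathcal U$ containing $u$ has dimension $k$.
\end{lemma}
\begin{proof}
Since $Y$ has a density, it suffices to treat a standard Gaussian $Y$. Fix a cell $F$ and a face $E$. Let $v_F\neq0$ and $u_E\ne0$ be the points of their affine hulls nearest the origin, and let $M=\Pi_EY\Pi_F:\vec F\to\vec E$. A saddle point in $F\times E$ solves
\[
M(v-v_F)=-\Pi_EYv_F,\qquad M^\top(u-u_E)=\text{const}-\Pi_FY^\top u_E .
\]
The right sides are non-degenerate Gaussian vectors independent of $M$. So almost surely there is no solution unless $M$ is square, and then there is exactly one. The set of saddle points is therefore finite. It is also convex.
\end{proof}

We use concentration of Lipschitz functions on the sphere and in Gaussian space, the Dvoretzky--Kiefer--Wolfowitz inequality, and the following published facts.
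\begin{itemize}
\item[(A)] A monotone set-valued map on $\R^n$ has at most one value at Lebesgue almost every point \cite{Zar}.
\item[(B)] For a closed convex cone $\mathcal C\subset\R^N$ put $d(\mathcal C)=N\,\E|\proj_{\mathcal C}\theta|^2$, with $\theta$ uniform on the unit sphere. The polar cone has $d=N-d(\mathcal C)$. A uniformly random subspace of dimension at most $N-d(\mathcal C)-\sqrt{8N\log(4/\delta)}$ meets $\mathcal C\setminus\{0\}$ with probability at most $\delta$ \cite[Theorem I]{ALMT}.
\item[(C)] A corner of fixed size of a Haar orthogonal $n\times n$ matrix, multiplied by $\sqrt n$, tends in total variation to a standard Gaussian matrix as $n\to\infty$ \cite{DEL}.
\end{itemize}

\section{Results}

We state the general result first and turn to special cases afterwards.

\begin{theorem}\label{th:map}
For $\alpha,c\in(0,1)$ there is a constant $C=C(\alpha,c)$ with the following property. Assume \eqref{S} and $T\le N/c$, and let $\mu$, $\Sigma$ and the polyhedral regularizer $R$ be arbitrary. Let $\psi:\R^T\to\R$ satisfy $|\psi(\ell)-\psi(\ell')|\le T^{-1}\sum_t|\ell_t-\ell_t'|$. Let $0<\delta\le1/2$, and suppose that $\varepsilon=\sqrt{\log(N/\delta)/N}\le1/C$.

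Then, with probability at least $1-\delta$, the following holds. If \eqref{P} has an optimum with
\begin{equation}\label{H}
cN\le k\le(1-c)N,\qquad \ES(\ell)\ge cL,
\end{equation}
then the unregularized problem of order $k$ has an optimum, and
\begin{equation}\label{map}
|\psi(\ell)-\psi(\ell^{(k)})|\le CL\varepsilon .
\end{equation}
\end{theorem}

Under $\ell_1$, condition \eqref{H} describes the interior of the region studied in \cite{PKC}: a positive fraction of the assets is kept, a positive fraction is removed, and the in-sample risk is positive. The unregularized problem then has aspect ratio exactly $(1-n_0)r$. The choice $\psi=(1-\alpha)\ES$ compares the in-sample risks. A union bound over the $T$ sums of largest losses gives the same comparison at all confidence levels at once.

The proof shows that the optimum looks like the projection of a random direction on a dilated copy of one polytope. The regularizer affects only the dilation, and the dilation is fixed by $k$.

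\subsection{The optimum as a projection}

Replace $Y$ by $YO$, with $O$ an independent Haar orthogonal matrix, and condition on $Y$. This changes neither the law of the problem nor $L$. The polytope $K=Y^\top\mathcal U$ has at most $3^T$ faces and spans at most $T$ dimensions. Nothing else about $K$ is used in this subsection. We look for saddle points of $\ip x{Ov}+h(v)$ with $x\in K$, that is, for solutions of
\[
Ov\in N_K(x),\qquad -O^\top x\in\partial h(v),
\]
where $N_K$ is the normal cone. Let $\mathcal E$ be the event that there is exactly one saddle point, and that it has $\ip x{Ov}>0$ and $k\le N-2$.

For nonzero $v,x$ with $O\hat v\ne\pm\hat x$, define $\omega\in(-\pi/2,\pi/2)$ and unit vectors $e_1\perp x$, $e_2\perp v$ by
\begin{equation}\label{omega}
O\hat v=\sin\omega\;\hat x+\cos\omega\;e_1,\qquad O^\top\hat x=\sin\omega\;\hat v+\cos\omega\;e_2 .
\end{equation}
For each $\kappa\in(0,1)$ there is exactly one pair $\phi_1,\phi_2\in(0,\pi/2)$ with
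\begin{equation}\label{phi}
\phi_1-\phi_2=\omega,\qquad \tan\phi_1\tan\phi_2=y:=\frac\kappa{1-\kappa}.
\end{equation}
The second condition says that $\kappa=\sin\phi_1\sin\phi_2/\cos\omega$. Define the unit vectors
\begin{align}
\theta&=\sin\phi_1\,\hat x+\cos\phi_1\,e_1=\frac{\sin\phi_2\;\hat x+\cos\phi_1\;O\hat v}{\cos\omega},\label{th1}\\
\theta'&=\sin\phi_2\,\hat v-\cos\phi_2\,e_2=\frac{\sin\phi_1\;\hat v-\cos\phi_2\;O^\top\hat x}{\cos\omega}.\label{th2}
\end{align}
When $(v,x)$ is the saddle point and $|N\kappa-k|\le3\sqrt{k+1}$, we call $(\theta,\theta')$ a \emph{frame} of the optimum.

For a face $E$ of $K$, let $x_E$ be the point of its affine hull nearest the origin. Put $\mathcal X=\{\hat x_E:x_E\ne0\}$. On $\mathcal E$, with $x\in E$, we have $Ov\perp\vec E$, and hence
\[
\ip{\hat x}{\hat x_E}=|x_E|/|x|\ge\ip{\hat x}{O\hat v}>0 .
\]
Thus $O\hat v=\hat x$ would put a point of $\mathcal X$ in $O\,\mathrm{span}F$ for a cell $F$ of dimension at most $N-2$. This has probability zero, so frames are defined almost surely on $\mathcal E$. Both $\hat x_E$ and $\theta$ have inner product at least $\sin\omega$ with $\hat x$, so both lie within $\sqrt2\cos\omega$ of it. Therefore
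\begin{equation}\label{dist}
\dist(\hat x,\mathcal X)<2\cos\omega,\qquad \dist(\theta,\mathcal X)<4\cos\omega .
\end{equation}
The first inequality implies the second whenever $\omega>0$.

\begin{lemma}\label{lem:frame}
Let $N\ge6$. Let $\mathcal G$ be a closed set of pairs of unit vectors, whose complement has probability $\pi_0$ for two independent uniform vectors. Then, with an absolute constant $C$,
\[
\PP(\mathcal E\text{ holds and no frame lies in }\mathcal G)\le C\sqrt T\;3^{T/(N-1)}\sqrt{\pi_0}.
\]
\end{lemma}

We count stationary points in the manner of Kac and Rice, and compare with the function
\begin{equation}\label{aux}
\mathcal A(v,x)=\ip x\theta\,\big|v-\ip v{\theta'}\theta'\big|-\ip v{\theta'}\,\big|x-\ip x\theta\theta\big| .
\end{equation}
This is modelled on Gordon's auxiliary process \cite{Gor}. For Gaussian data, Kac--Rice counting has been applied to empirical risk minimization in \cite{AMS}, and the zeros of two processes are compared in \cite{Pan}. Formula \eqref{det} below is a real analogue of an identity in \cite{FK}.

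\begin{proof}
\emph{Step 1: a counting formula.} Let $\xi,\xi'$ be independent $N(0,s^2I_N)$ vectors. For a smooth function $\mathcal B$ on an open set, call $(v,x)$ \emph{stationary} if
\[
\nabla_x\mathcal B+\xi\in N_K(x),\qquad -\nabla_v\mathcal B-\xi'\in\partial h(v).
\]
On a product $F\times E$ of a cell and a face, these conditions determine $(\Pi_F\xi',\Pi_E\xi)$ as a smooth function of $(v,x)$. Its Jacobian is $|\det H_{\mathcal B}|$, where $H_{\mathcal B}$ is the Hessian restricted to $\vec F\times\vec E$. Freeze the other components of $\xi,\xi'$ and apply the area formula. For every Borel set $\mathcal O$ in the domain of $\mathcal B$, this gives
\begin{equation}\label{count}
\E_{\xi,\xi'}\#\{\text{stationary points in }\mathcal O\cap(F\times E)\}
=\int_{\mathcal O\cap(F\times E)}|\det H_{\mathcal B}|\;\varpi(v,x,\nabla\mathcal B)\,\dd v\,\dd x .
\end{equation}
Here $\varpi$ is the density of the tangential components at the required value, times the probability that the other components satisfy the two inclusions. It depends on $\mathcal B$ only through the gradient. Empty determinants equal $1$.

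\emph{Step 2: removing the perturbation.} For $0\le l\le N-2$ we have
\begin{equation}\label{beta}
(N-1)\int_0^\infty y^l(1+y)^{-N}\dd y=\binom{N-2}l^{-1}.
\end{equation}
Under the normalized integrand, $\kappa$ has the Beta$(l+1,N-1-l)$ law. So $N\kappa$ has mean $l+1$ and variance at most $l+1$. By Chebyshev's inequality there is a compact interval $I_k\subset(0,1)$, on which $|N\kappa-k|\le3\sqrt{k+1}$, that has mass at least $1/2$ for each nonnegative $l\in\{k-2,k-1,k\}$.

Given $O$, let $\mathcal O_k$ be the set of $(v,x)$ such that $0<\omega<\pi/2$, $\dist(\hat x,\mathcal X)<2\cos\omega$, and $(\theta,\theta')\notin\mathcal G$ for every $\kappa\in I_k$. This set is open. Call $(F,E)$ \emph{admissible} if $\dim F=\dim E\le N-2$ and $x_E\ne0$. Let $\mathcal N_s$ be the number of stationary points of $\mathcal B=\ip x{Ov}$ in $\mathcal O_{\dim F}\cap(F\times E)$, summed over admissible pairs.

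Write $(\xi,\xi')=s(\xi_0,\xi_0')$ and let $s\to0$ along a sequence. We claim that on the event in the lemma, almost surely, $\mathcal N_s\ge1$ for all small $s$.

The unperturbed primal objective is closed and convex with a unique minimizer, so it grows at least linearly. Hence the perturbed linear program has a saddle point for small $s$. By uniqueness and the compactness of $K$, it converges to the unperturbed point $(v,x)\in\mathcal O_k$. Let $(F',E')$ be a pair that contains it for infinitely many $s$. Almost surely $\dim F'=\dim E'$, since otherwise $(\Pi_{F'}\xi',\Pi_{E'}\xi)$ would lie in a proper affine subspace. The point $v$ is in the closure of $F'$, so $\dim F'\ge k$. In the limit $Ov\perp\vec{E'}$, and $v$ lies in the $(k+1)$-dimensional span of its own cell. For almost every $O$ this forces $\dim E'\le k$. Finally $\ip{x_{E'}}{Ov}=\ip x{Ov}>0$. So the pair is admissible of dimension $k$, which proves the claim.

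By Fatou's lemma it now suffices to bound $\E\mathcal N_s$ uniformly in $s$.

\emph{Step 3: the average over $O$.} Fix an admissible pair of dimension $k$ and a point $(v,x)\in F\times E$. By the invariance of Haar measure, $\omega,e_1,e_2$ in \eqref{omega} are independent. The $e_i$ are uniform on their spheres, and $\omega$ has density $c_N\cos^{N-2}\omega$, where $1/c_N\le\sqrt{2\pi/(N-2)}$. Given these variables, $O=O_0+O'$, where
\[
O_0=(\sin\omega\,\hat x+\cos\omega\,e_1)\hat v^\top+(\cos\omega\,\hat x-\sin\omega\,e_1)e_2^\top
\]
and $O'$ is a uniform isometry from $\{v,e_2\}^\perp$ to $\{x,e_1\}^\perp$. Let $\Pi_2$ and $\Pi_1$ be the projections on these two spaces. Put $B_1=\Pi_E\Pi_1\Pi_E$ on $\vec E$ and $B_2=\Pi_F\Pi_2\Pi_F$ on $\vec F$. Both are almost surely invertible, because $x\notin\vec E$, $v\notin\vec F$ and $k\le N-2$. Let $\sigma_1,\dots,\sigma_k$ be the singular values of $B_1^{-1/2}\Pi_EO_0\Pi_FB_2^{-1/2}$, and set
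\[
\mathcal D(y)=\det B_1\det B_2\prod_{i=1}^k(y+\sigma_i^2).
\]
As $O_0$ has rank two, $\mathcal D$ contains only the powers $k-2,k-1,k$, with nonnegative coefficients.

For $\mathcal B=\ip x{Ov}$ we have $|\det H_{\mathcal B}|=\det(\Pi_EO\Pi_F)^2$. In orthonormal bases, $B_1^{-1/2}\Pi_EO'\Pi_FB_2^{-1/2}$ is a $k\times k$ corner $\Gamma$ of a Haar matrix of size $N-2$. So $|\det H_{\mathcal B}|$ has the conditional law of $\det B_1\det B_2\det(\mathrm{diag}(\sigma_i)+\Gamma)^2$. Expand the last determinant in principal minors of $\Gamma$. Different minors are orthogonal in $L^2$, since changing the sign of a row preserves the law. By the Cauchy--Binet formula, a minor of size $l$ has mean square $\binom{N-2}l^{-1}$. With \eqref{beta} we obtain
\begin{equation}\label{det}
\E\big[\,|\det H_{\mathcal B}|\;\big|\;\omega,e_1,e_2\big]=(N-1)\int_0^\infty\frac{\mathcal D(y)\,\dd y}{(1+y)^N}
\le2(N-1)\int_{\kappa\in I_k}\frac{\mathcal D(y)\,\dd y}{(1+y)^N}.
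\end{equation}
The other factors in \eqref{count}, namely $\varpi$ and the indicator of $\mathcal O_k$, depend on $O$ only through $\omega,e_1,e_2$.

\emph{Step 4: comparison with $\mathcal A$.} Change variables from $(\omega,y)$ to $(\phi_1,\phi_2)$ by \eqref{phi}. We have $1+y=\cos\omega/(\cos\phi_1\cos\phi_2)$, and the Jacobian is $\sin(\phi_1+\phi_2)\cos\omega/(\cos\phi_1\cos\phi_2)^2$. Hence
\begin{equation}\label{change}
c_N\cos^{N-2}\omega\,\frac{N-1}{(1+y)^N}\,\dd\omega\,\dd y
=\frac{N-1}{c_N}\,\frac{\sin(\phi_1+\phi_2)}{\cos\omega}\,\prod_{i=1}^2c_N\cos^{N-2}\phi_i\,\dd\phi_i .
\end{equation}
With uniform $e_1,e_2$, the last product is the law of two independent uniform unit vectors $\theta,\theta'$, in the coordinates \eqref{th1} and \eqref{th2}, restricted to $\phi_1,\phi_2>0$. On $\mathcal O_k$, and for $\kappa\in I_k$, we have $(\theta,\theta')\notin\mathcal G$. There also $\sin(\phi_1+\phi_2)\le2\sin\phi_1\le2|\Pi\theta|$, where $\Pi$ projects on the span of $K$. By \eqref{dist}, the prefactor in \eqref{change} is then at most
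\[
\Lambda(\theta)=C\sqrt N\,|\Pi\theta|/\dist(\theta,\mathcal X).
\]

Now fix $\theta,\theta'$ and regard $\phi_1,e_1$ as functions of $x$, and $\phi_2,e_2$ as functions of $v$. The function \eqref{aux} equals $|x||v|\sin(\phi_1-\phi_2)$. Since $\nabla_x\phi_1=e_1/|x|$ and $\nabla_v\phi_2=-e_2/|v|$,
\[
\nabla_x\mathcal A=|v|(\sin\omega\,\hat x+\cos\omega\,e_1),\qquad
\nabla_v\mathcal A=|x|(\sin\omega\,\hat v+\cos\omega\,e_2).
\]
By \eqref{omega} these are the gradients of $\ip x{Ov}$, so the two functions have the same $\varpi$. The second derivatives are
\[
\nabla^2_{vv}\mathcal A=\frac{|x|\sin\phi_1}{|v|\cos\phi_2}\,\Pi_2,\qquad
\nabla^2_{xx}\mathcal A=-\frac{|v|\sin\phi_2}{|x|\cos\phi_1}\,\Pi_1,\qquad
\nabla^2_{xv}\mathcal A=O_0 .
\]
The two positive scalar factors multiply to $y$, so a Schur complement gives $|\det H_{\mathcal A}|=\mathcal D(y)$. Insert \eqref{det} and \eqref{change} in \eqref{count}, exchange the order of integration, and read \eqref{count} backwards for $\mathcal A$. Summing over the admissible pairs, we find
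\[
\E\mathcal N_s\le2\,\E\Big[\Lambda(\theta)\,1\{(\theta,\theta')\notin\mathcal G\}\;\#\{\text{stationary points of }\mathcal A\text{ with }0<\phi_1,\phi_2<\tfrac\pi2\}\Big].
\]

\emph{Step 5: at most one point is counted.} On the product of the half-spaces $\ip v{\theta'}>0$ and $\ip x\theta>0$, the function $\mathcal A$ is convex in $v$ and concave in $x$. So the map
\[
(v,x)\mapsto\big(\nabla_v\mathcal A+\partial h(v),\ -\nabla_x\mathcal A+N_K(x)\big)
\]
is monotone on $\{0<\phi_1,\phi_2<\pi/2\}$, and so is its inverse. The stationary points are the values of the inverse at $(-\xi',\xi)$. By (A) there is almost surely at most one.

It remains to bound $\Lambda$. We have $\E|\Pi\theta|^4\le3T^2/N^2$. A spherical cap of chordal radius $t\le1$ has measure at most $t^{N-1}$, so $\PP(\dist(\theta,\mathcal X)\le t)\le3^Tt^{N-1}$. This gives $\E\,\dist(\theta,\mathcal X)^{-4}\le5\cdot3^{4T/(N-1)}$. H\"older's inequality with exponents $4,4,2$ ends the proof.
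\end{proof}

\subsection{Mapping for an arbitrary regularizer}

For a unit vector $\theta$ and $\tau>0$ put
\[
Q_\tau=\proj_{\tau K}\theta,\qquad Z_\tau=\theta-Q_\tau,\qquad \kappa_\tau=\ip\theta{Q_\tau},\qquad m_\tau=\ip{Q_\tau}{Z_\tau}.
\]
Both $Q_\tau$ and $Z_\tau$ are $1$-Lipschitz in $\theta$ and continuous in $\tau$. The values of $\tau$ for which $Q_\tau\in\tau E$ form an interval. On it $Q_\tau=\tau x_E+\Pi_E\theta$ and $Z_\tau\perp\vec E$, so $m_\tau/\tau=\ip{x_E}\theta-\tau|x_E|^2$. Hence, except at finitely many $\tau$,
\begin{equation}\label{path}
\frac{\dd Q_\tau}{\dd\tau}=x_E,\qquad
\frac{\dd}{\dd\tau}\frac{m_\tau}\tau=-|x_E|^2,\qquad
\frac{\dd\kappa_\tau}{\dd\tau}=\ip\theta{x_E}\ge\frac{m_\tau}\tau .
\end{equation}
Equation \eqref{th1} writes the first vector of a frame as a positive multiple of $x$ plus a positive multiple of $O\hat v\in N_K(x)$. So for some $\tau>0$, the \emph{scale} of the frame,
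\begin{equation}\label{scale}
Q_\tau=\tau x,\qquad \ell=Y\hat Z_\tau,\qquad\kappa_\tau=\kappa,\qquad m_\tau=\tau|Z_\tau|\,\ES(\ell)>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:map}]
We keep $Y$ fixed and rescale $Y$, $h$ and $\psi$ so that $L=1$. Then $|x|\le1/(1-\alpha)$ on $K$. All constants depend only on $\alpha$ and $c$.

\emph{Good frames.} Put $\psi_\tau(\theta)=\psi\big(YZ_\tau/\max(|Z_\tau|,c/2)\big)$, and let $\mathcal K$ be the cone generated by $K$. Call $\theta$ \emph{good} if $\dist(\theta,\mathcal X)\ge c_1$ and the quantities
\[
\kappa_\tau,\quad m_\tau,\quad\psi_\tau\quad(0<\tau\le2/c),\qquad|\proj_{\mathcal K}\theta|^2
\]
are all within $C_1\varepsilon$ of their means over the sphere. By \eqref{path} they are Lipschitz in $(\theta,\tau)$ with bounded constants. Apply concentration on the sphere along a grid in $\tau$ of mesh $N^{-1/2}$, together with the cap estimate of Step 5. For $c_1$ small and $C_1$ large, a uniform $\theta$ fails to be good with probability at most $(\delta/N)^{10}$.

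Apply Lemmas~\ref{lem:unique} and~\ref{lem:frame} to \eqref{P} and to the unregularized problems of all orders $j\le N-2$. Outside an event of probability $\delta/2$, every one of their optima that has positive $\ES(\ell)$ and cell dimension at most $N-2$ has a frame with good first vector.

\emph{The regularized optimum.} Assume \eqref{H} and take such a frame, with first vector $\theta$ and scale $\tau$. Then $\kappa=k/N+O(\varepsilon)$ lies in $[c/2,1-c/2]$. Since $m_\tau>0$, we have $\kappa\le|Q_\tau|\le1$ and $1-\kappa\le|Z_\tau|\le1$. Also $c\le\ES(\ell)\le|x|\le1/(1-\alpha)$. By \eqref{scale},
\[
c(1-\alpha)/2\le\tau\le1/c,\qquad m_\tau(\theta)\ge m_*:=c^3(1-\alpha)/4 .
\]

\emph{The unregularized optimum exists.} As $Q_\tau\in\mathcal K$ and $|Q_\tau|^2=\kappa-m_\tau$,
\[
|\proj_{\mathcal K}\theta|^2\ge\frac{\kappa^2}{\kappa-m_\tau}\ge\kappa+m_* .
\]
Because $\theta$ is good, $k+1\le j_*:=\lfloor d(\mathcal K)-m_*N/2\rfloor$. The polar cone of $\mathcal K$ is $\{n:\ES(Yn)\le0\}$, and $j_*$ does not depend on $O$. By (B), outside a further event of probability $\delta/2$, every nonzero position in the first $j_*$ assets has positive historical ES when $\mu=0$. So the unregularized problem of order $k$ is coercive and has an optimum with positive ES. Let $\bar\theta$ be the good first vector of one of its frames, and $\bar\tau$ its scale.

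\emph{The two scales agree.} By the definition of a frame, $\kappa_{\bar\tau}(\bar\theta)=k/N+O(\varepsilon)$ and $m_{\bar\tau}(\bar\theta)>0$. Since $\theta$ and $\bar\theta$ are both good, we also have $\kappa_\tau(\bar\theta)=k/N+O(\varepsilon)$ and $m_\tau(\bar\theta)\ge m_*/2$.

By \eqref{path}, the function $s\mapsto m_s(\bar\theta)/s$ is monotone and $(1-\alpha)^{-2}$-Lipschitz. It is therefore positive between $\tau$ and $\bar\tau$, and at least $cm_*/4$ within a fixed distance of $\tau$. By \eqref{path} again, $\kappa_s(\bar\theta)$ is increasing on the interval between $\tau$ and $\bar\tau$, with slope at least $cm_*/4$ near $\tau$. Its total change is $O(\varepsilon)$, so $|\bar\tau-\tau|=O(\varepsilon)$. Consequently
\[
\psi(\ell^{(k)})=\psi_{\bar\tau}(\bar\theta)=\psi_\tau(\bar\theta)+O(\varepsilon)=\psi_\tau(\theta)+O(\varepsilon)=\psi(\ell)+O(\varepsilon).\qedhere
\]
\end{proof}

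The last chain of equalities applies to $m$ as well as to $\psi$. For any frame, $\cos\phi_2=\ip\theta{\hat Z_\tau}=(1-\kappa)/|Z_\tau|$ and $|Z_\tau|^2=1-\kappa-m_\tau$. So the angles of the two frames satisfy
\begin{equation}\label{angles}
\sin^2\bar\phi_2=\sin^2\phi_2+O(\varepsilon).
\end{equation}

\subsection{Mapping of the estimation error under $\ell_1$}

We now take $\mu=0$ and the regularizer \eqref{l1}. Let $S(v)=\sum_i((\Sigma^{-1/2}v)_i)_-$ be the total short position. For $z\ge0$ and $0<\beta\le\infty$ define
\[
V_{z,\beta}(\gamma)=\mathop{\rm argmin}_V\Big\{\tfrac12|V-\gamma-z\hat b|^2+\beta S(V)\Big\},
\]
where $\beta=\infty$ means the constraint $S(V)=0$. With $\gamma\sim N(0,I/N)$, put
\[
A_\Phi=\E\ip\gamma{V_{z,\beta}},\qquad A_\Psi=\E\ip{\hat b}{V_{z,\beta}},\qquad A_W=\tfrac12\E|V_{z,\beta}|^2 .
\]
These functions of $(z,\beta)$ depend on $\Sigma$, but not on $\alpha$, $T$ or the law of $Y$.

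Let $\Phi$ be the standard normal distribution function, $\Psi(z)=\int_{-\infty}^z\Phi$ and $W(z)=\int_{-\infty}^z\Psi$. For $\Sigma=I$ the minimization separates. With $z'=z+\beta\sqrt N$, it gives the combinations introduced in \cite{PKC}:
\[
A_\Phi=\Phi(z)+\Phi(-z'),\qquad A_\Psi=\Psi(z)-\Psi(-z'),\qquad A_W=W(z)+W(-z').
\]

\begin{theorem}\label{th:q}
In the setting of Theorem~\ref{th:map}, let $\mu=0$ and let $R$ be given by \eqref{l1}. Let $\chi$ be the condition number of $\Sigma$, and now put $\varepsilon=\sqrt{\log(N\chi/\delta)/N}\le1/C$. With probability at least $1-\delta$, whenever \eqref{H} holds there are $z>0$ and $\beta$, with $\beta=\infty$ exactly when $\eta=\infty$, such that
\begin{equation}\label{three}
1-n_0=A_\Phi+O(\varepsilon),\qquad
\frac1{q_0}=\frac{A_\Psi^2}{2A_W}+O(\varepsilon),\qquad
\frac1{q_0^{(k)}}=1-\frac{A_\Phi}{2A_W}+O(\varepsilon).
\end{equation}
The optimal cost $\lambda$ in \eqref{P} satisfies $zA_\Psi\,\ES_{\rm in}/\lambda=2A_W-A_\Phi+O((1+z)\varepsilon)$. If also $q_0\le1/c$, then
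\begin{equation}\label{qmap}
\frac{q_0}{q_0^{(k)}}=\frac{2A_W-A_\Phi}{A_\Psi^2}+O(\varepsilon).
\end{equation}
All constants depend only on $\alpha$ and $c$.
\end{theorem}

\begin{proof}
We continue the previous proof and use the second vector $\theta'$ of the frame. Write \eqref{th2} as
\[
\theta'=V-\varsigma O^\top x,\qquad V=\frac{\sin\phi_1}{\cos\omega}\,\hat v,\qquad\varsigma=\frac{\cos\phi_2}{|x|\cos\omega}.
\]
Then $\ip{\theta'}V=|V|\sin\phi_2=\kappa$. By \eqref{dist}, $\cos\omega\ge c_1/4$. Also $\cos\phi_2\ge1-\kappa\ge c/2$. So $|V|$ and $\varsigma$ lie between two positive constants.

The optimality condition reads $-O^\top x+\lambda b\in\partial(\eta S)(v)$ for a multiplier $\lambda$. Taking the inner product with $v$ and using the homogeneity of $S$, we see that $\lambda$ is the optimal cost. In particular $\lambda\ge\ES_{\rm in}>0$. The subdifferentials at $v$ and at $V$ coincide, so
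\[
\theta'+z\hat b-V\in\partial(\beta S)(V),\qquad z=\varsigma\lambda|b|,\quad\beta=\varsigma\eta .
\]
That is, $V=V_{z,\beta}(\theta')$. The vector $v_*=\Sigma^{1/2}\mathbf 1$ has $S(v_*)=0$, so its inner product with this subgradient is at most zero. As $\ip{\hat b}{\hat v_*}\ge\chi^{-1/2}$, we get $z\le(1+|V|)\sqrt\chi\le C\sqrt\chi$.

The three functions $|V_{z,\beta}(\gamma)|$, $|V_{z,\beta}(\gamma)-\gamma|$ and $\ip{\hat b}{V_{z,\beta}(\gamma)}$ are $1$-Lipschitz in $\gamma$ and in $z$. By the homogeneity of $S$, they are $2(|\gamma|+z)$-Lipschitz in $\log\beta$. Apply Gaussian concentration on a grid with polynomially many points in $N\chi$, covering $z\le C\sqrt\chi$ and $\eta/C\le\beta\le C\eta$. Outside probability $(\delta/N)^{10}$, and uniformly in $(z,\beta)$, the first two functions are within $O(\varepsilon)$ of their root mean squares and the third is within $O(\varepsilon)$ of its mean. The same holds at the uniform unit vector $\hat\gamma$, since $|\gamma|=1+O(\varepsilon)$.

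We add these requirements on $\theta'$ to the set $\mathcal G$ in Lemma~\ref{lem:frame}. We also require $|\Pi_{F_j}\theta'|^2=j/N+O(\varepsilon)$ for every $j$. Because $|V|$ is bounded, polarization gives
\[
|V|^2=2A_W+O(\varepsilon),\qquad\kappa=\ip{\theta'}V=A_\Phi+O(\varepsilon),\qquad\ip{\hat b}V=A_\Psi+O(\varepsilon).
\]
The first two relations in \eqref{three} follow, since $1/q_0=\ip{\hat b}V^2/|V|^2$. The relation for $\lambda$ follows from $V=\ip bVv$, which gives
\[
|V|^2-\kappa=\varsigma\ip{O^\top x}V=z\ip{\hat b}V\,\ES_{\rm in}/\lambda .
\]

Finally, mark the quantities of the unregularized optimum by bars. There $O^\top\bar x\perp\vec F_k$, so $\Pi_{F_k}\bar V=\Pi_{F_k}\bar\theta'$, and
\[
1-\frac1{q_0^{(k)}}=\frac{|\Pi_{F_k}\bar V|^2}{|\bar V|^2}=\Big(\frac kN+O(\varepsilon)\Big)\frac{\sin^2\bar\phi_2}{\bar\kappa^2}.
\]
By \eqref{angles} this equals $\kappa/|V|^2+O(\varepsilon)$, which is the third relation. Dividing it by the second gives \eqref{qmap}.
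\end{proof}

\subsection{No short selling}

For $\eta=\infty$, the vector $V_{z,\infty}$ is the projection of $\gamma+z\hat b$ on a cone. Hence $|V|^2=\ip{\gamma+z\hat b}V$ and $2A_W-A_\Phi=zA_\Psi$. For any correlations, the factor in \eqref{qmap} is therefore $z/A_\Psi$.

For $\Sigma=I$ we have $A_\Psi=\Psi(z)\ge\Psi(0)$, so $q_0$ is bounded without further assumption. The first relation in \eqref{three} determines $z$, and we obtain
\begin{equation}\label{noshort}
\frac{q_0}{q_0^{(k)}}=\frac z{\Psi(z)}+O(\varepsilon),\qquad q_0=\frac{2W(z)}{\Psi(z)^2}+O(\varepsilon),\qquad z=\Phi^{-1}(1-n_0).
\end{equation}
The first formula is the no-short map of \cite{PKC}, now proved for every process obeying \eqref{S}. The second gives the estimation error from the fraction of zero weights alone, whatever the tails, the dependence in time or the confidence level. The Gaussian functions in \eqref{noshort} come from the uniform vector $\theta'$, not from the returns.

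In this case the restriction on $k$ in \eqref{H} is mild. The derivation of $k/N=\Phi(z)+O(\varepsilon)$, with $0<z\le1+4/c_1$, used only $\ES_{\rm in}>0$ and $k\le N-2$. So when the in-sample risk is positive and at least one weight vanishes, $k/N$ stays away from $0$ and $1$.

\subsection{Order parameters for Gaussian returns}

For Gaussian returns the common value of the two sides of \eqref{map} can be computed. Consider the unregularized equations of \cite{CKP,PKC} at aspect ratio $\rho$:
\begin{equation}\label{eqs}
\rho=\Phi(a+D)-\Phi(a),\qquad\alpha=\int_0^1\Phi(a+sD)\,\dd s .
\end{equation}
The right sides define a diffeomorphism from $\R^2$ onto $(-1,1)\times(0,1)$. Indeed, in the coordinates $(a,a+D)$ the rows of the Jacobian have signs $(-,+)$ and $(+,+)$, so it is invertible. For each $D$ the second equation has exactly one root $a$. As $D$ grows, $a$ decreases, $a+D$ increases, and $\rho$ runs from $-1$ to $1$.

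Write $a(\rho),D(\rho)$ for the solution, and put $e(\rho)=a+\Psi(-a-D)/(1-\alpha)$. This function is strictly decreasing, and $e(0)$ is the ES of a standard normal variable. Its zero is the critical ratio $r_c(\alpha)$ of \cite{CKM}.

\begin{theorem}\label{th:gauss}
Let $Y$ be standard Gaussian, and let $N$, $\mu$, $\Sigma$ and the polyhedral regularizer $R$ be arbitrary. Let $0<\delta\le1/2$ and $\varepsilon=\sqrt{\log(T/\delta)/T}\le1/C$. With probability at least $1-\delta$, if \eqref{P} has an optimum with $\ES(\ell)>0$, then the following holds at $\rho=k/T$.

The empirical law of $\ell$ is within Wasserstein-1 distance $C\varepsilon$ of the law of $g-\min\{D(\rho),(g-a(\rho))_+\}$, with $g$ standard normal. Moreover, with $p=(1-\alpha)Tu$,
\[
\VaR(\ell)=a(\rho)+O(\varepsilon),\qquad\ES(\ell)=e(\rho)+O(\varepsilon),
\]
\[
\frac1T\sum_tp_t^2=\int_0^12s\,\big[1-\Phi(a(\rho)+sD(\rho))\big]\,\dd s+O(\varepsilon).
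\]
All constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:frame} in a dimension $n\to\infty$. Take $K=\sqrt n\,\mathcal U\times\{0\}$, and extend $h$ by $+\infty$ outside $\R^N\times\{0\}$. This is problem \eqref{P} with $Y$ replaced by $\sqrt n$ times a corner of $O$. By (C), it suffices to prove the claim for this problem, for large $n$, with probability $1-\delta/2$. Also by (C), the conclusion of Lemma~\ref{lem:unique} holds with probability tending to one.

Let $g\in\R^T$ consist of the first $T$ coordinates of $\sqrt n\,\theta$. For uniform $\theta$ it is asymptotically standard Gaussian. Let $\mathcal G$ require that the empirical law of $g$ be within $C_1\varepsilon$ of the normal law, in both Kolmogorov and Wasserstein-1 distance. The first distance is controlled by the Dvoretzky--Kiefer--Wolfowitz inequality. The second is $T^{-1/2}$-Lipschitz in $g$, with Gaussian mean at most $T^{-1/2}\int\sqrt{\Phi(1-\Phi)}$. So $\pi_0\le(\delta/T)^{10}$ for large $C_1$ and $n$, and the optimum has a frame in $\mathcal G$ with the required probability.

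By \eqref{scale}, the first $T$ coordinates of $\theta=Q_\tau+Z_\tau$ read $g=Dp+|Z_\tau|\ell$ for some $D>0$. Here $|Z_\tau|\to1$ uniformly, because $|Q_\tau|^2\le\kappa\le4T/n$. Put $a=|Z_\tau|\VaR(\ell)$. The weight $p_t$ is $1$ for losses above VaR and $0$ for losses below it. Hence
\[
Dp_t=\min\{D,(g_t-a)_+\},\qquad|Z_\tau|\,\ell_t=g_t-\min\{D,(g_t-a)_+\}.
\]
By Lemma~\ref{lem:unique}, $k$ differs by at most one from the number of $t$ with $0<p_t<1$, that is, with $a<g_t<a+D$. For $0<s<1$, the condition $p_t\le s$ means $g_t\le a+sD$. Since $\sum p_t=(1-\alpha)T$, both equations \eqref{eqs} hold up to $O(\varepsilon)$, with $\rho=k/T$.

Positivity of $\ES(\ell)$ gives $D|p|^2<\ip gp\le\sum|g_t|\le2T$, so $D\le2/(1-\alpha)^2$. The second equation then bounds $a$. Inverting \eqref{eqs} on a compact set gives $(a,D)=(a(\rho),D(\rho))+O(\varepsilon)$. All the claims now follow from the two displayed formulae and the definition of $\mathcal G$.
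\end{proof}

In the notation of \cite{PKC}, $a=\epsilon/\sqrt{q_0}$ and $D=\Delta/\sqrt{q_0}$. The last integral in the theorem is $-2r\hat q_0$, and $\rho=2r\Delta\hat\Delta$. So Theorem~\ref{th:gauss} supplies the remaining relations of their map. It also shows that $\Delta$ is the amount by which the optimizer lowers each tail loss in the sample.

The theorem gives the out-of-sample risk from a single sample. That risk is $\ES_{\rm out}=\ip\mu w+|v|\,e(0)$. The in-sample mean loss is $\bar X=\ip\mu w-|v|\,[(1-\alpha)D(\rho)+O(\varepsilon)]$. Eliminating $\ip\mu w$ and $|v|$, we find, on the event of the theorem,
\begin{equation}\label{out}
\ES_{\rm out}=\bar X+\frac{e(0)+(1-\alpha)D(\rho)}{e(\rho)+(1-\alpha)D(\rho)}\,\big(\ES_{\rm in}-\bar X\big)+O(\varepsilon|v|).
\end{equation}
The denominator is positive, being the ES minus the mean of a non-constant variable, and $\rho$ stays in a compact subset of $[0,1)$. For $\mu=0$ one has simply $\ES_{\rm in}/\ES_{\rm out}=e(k/T)/e(0)+O(\varepsilon)$.

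\section{Discussion}

It was observed in \cite{PKC} that the mapping is not a symmetry of the replica free energy. We have seen that it does follow from symmetries of the underlying problem. Rotational invariance makes the optimum look like the projection of a random direction on the polytope of scenarios. Homogeneity of ES leaves one free scale in this projection. Where the in-sample risk is positive, the scale is a monotone function of the number of assets held. Two portfolios with the same number of free weights therefore overfit the sample to the same degree, however the assets were selected.

The regularizer still matters for the true risk, which is measured by the factor in \eqref{qmap}. The form of that factor depends on the correlations but not on the tails or the dynamics. Conversely, the degree of overfitting at a given $k$ depends on the tails and the dynamics but not on the correlations or the regularizer.

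The results have limits. Assumption \eqref{S} excludes assets that are independent but not Gaussian, and we have not proved that the mapping holds for them. Theorems~\ref{th:map} and~\ref{th:q} keep a fixed distance from the line where the in-sample risk vanishes, and none of the theorems enters the region of negative risk. The relations for VaR and $\Delta$, and the formula \eqref{out}, are proved only for Gaussian returns.

\end{document}
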